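# Short proofs of two theorems on maximizing neighboring ones in (0, 1)-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of maximizing the number of neighboring ones in a (0, 1)-matrix with given positive row and column sums. Dahl and Flatberg showed that this problem is NP-hard, and that its variable splitting bound is the value of a compact linear program. We give short proofs of both theorems. The identity for the bound follows from one application of linear programming duality, with no convexification or integrality theorem. Hardness follows directly from 3-Partition, and holds even if every row sum is 1 or 2.

*Keywords:* Discrete tomography; Lagrangian duality; NP-hardness

## 1. Introduction

Let $R=(r_1,\dots,r_m)$ and $S=(s_1,\dots,s_n)$ be integer vectors with $1\le r_i\le n$, $1\le s_j\le m$ and a common total $\tau$. We write $\mathfrak A(R,S)$ for the class of $m\times n$ (0, 1)-matrices whose row and column sums are given by $R$ and $S$. A matrix is *h-convex* (*v-convex*) if the ones of each row (column) are consecutive, and *hv-convex* if it has both properties. A *line* is a row or a column.

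Gale [4] and Ryser [9] determined when $\mathfrak A(R,S)$ is nonempty. Deciding whether it contains a convex matrix is harder. Barcucci et al. [1] proved NP-completeness for h-convex and for v-convex matrices, and Woeginger [12] did so for hv-convex matrices.

Dahl and Flatberg [2] replaced convexity by an objective function. Let $f(X)$ be the number of horizontally or vertically adjacent pairs of ones in $X$. Their problem *MAX_NB* is

$$\max\{f(X):X\in\mathfrak A(R,S)\}.$$

They proved two theorems about it. Theorem 2.1 of [2] says that *MAX_NB* is NP-hard. Theorem 4.1 of [2], which we regard as the main one, says that the Lagrangian bound obtained by variable splitting [7] equals the value of an explicit linear program of polynomial size. In this paper we reprove both, under the same numbers. The only outside results used are linear programming duality and the strong NP-completeness of 3-Partition.

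The proof of Theorem 4.1 in [2] rests on two theorems. The convexification theorem of Lagrangian relaxation [6,7] expresses the bound through convex hulls of integer points. Total unimodularity then identifies these hulls with projections of flow polytopes. The general theory of arc flow formulations (see Sadykov and Vanderbeck [10] and Yamín et al. [13]) also passes through the convex hulls, and can use flow decomposition for the second step. We omit both steps. Once longest paths are expressed by potentials, the Lagrangian dual is itself a small linear program, and the program of [2] is its dual.

The use of potentials is classical. Dualizing a dynamic program goes back at least to Martin et al. [8]. The closest argument we know is that of de Lima et al. [3, Section 4.1], who use potentials to compare the duals of path flow and arc flow models. Our contribution is to apply this directly to the Lagrangian function, so that no path flow model or convex hull is needed.

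The proof of Theorem 2.1 in [2] leaves the reduction to [12]. We give a complete reduction whose only gadget is a $3\times2$ matrix. As we recall it, Woeginger's paper also uses 3-Partition. We have not been able to compare his construction with ours, and we claim no priority for the gadget.

Section 2 treats the complexity of the problem. Section 3 describes the Lagrangian subproblems and their graphs, and Section 4 proves the main theorem.

## 2. Complexity

A line whose $b\ge1$ ones form $p$ maximal intervals contains $b-p$ adjacent pairs of ones. Summing over the lines, we see, as in [2], that every $X\in\mathfrak A(R,S)$ satisfies

$$f(X)\le 2\tau-m-n,\quad\text{with equality if and only if $X$ is hv-convex.}\tag{1}$$

An instance of 3-Partition consists of positive integers $B,a_1,\dots,a_{3k}$ with $B/4<a_j<B/2$ and $\sum_j a_j=kB$. The question is whether the $a_j$ can be split into $k$ groups of sum $B$. This is NP-complete even when the numbers are written in unary [5, Problem SP15]. After scaling, we may assume that $B$ and all $a_j$ are multiples of 7. Define, in polynomial time,

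$$R=k\text{ copies of }(\underbrace{1,\dots,1}_{B},1,2,1),\qquad S=(a_1,\dots,a_{3k},\underbrace{2,\dots,2}_{2k}).$$

**Lemma.** *The class $\mathfrak A(R,S)$ is nonempty. It contains an hv-convex matrix if and only if the 3-Partition instance has a solution.*

**Proof.** In the last three rows of each copy, place the block

$$\begin{bmatrix}1&0\\1&1\\0&1\end{bmatrix},$$

using a new pair of adjacent columns of sum 2 each time. There remain $kB$ rows of sum 1. Giving $a_j$ of them to column $j$, for $j\le 3k$, produces a matrix in $\mathfrak A(R,S)$. If a solution is known, let the columns of its $p$th group share the first $B$ rows of the $p$th copy, each taking consecutive rows. The matrix is then hv-convex.

Conversely, let $X\in\mathfrak A(R,S)$ be hv-convex, and call a row of sum 2 a *cut*. No column has ones both above and below a cut $i$. Such a column would contain the only one of row $i-1$, the only one of row $i+1$, and a one of row $i$. The other one of row $i$ would have no vertical neighbor. Its column would therefore have sum 1, whereas every column sum is at least 2.

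The cuts divide the rows into $k+1$ bands, where each cut belongs to both bands that it borders. We have shown that the ones of each column lie within a single band. Assign $a_j$ to a band containing the ones of column $j$. Each of the first $k$ bands holds at most $B+6$ ones, and the last holds 3. By divisibility by 7, each of the first $k$ bands is assigned a total of at most $B$, and the last is assigned nothing. Since $\sum_j a_j=kB$, each of these $k$ totals equals $B$. □

By (1), the optimal value of *MAX_NB* for these vectors is $2\tau-m-n$ exactly when the 3-Partition instance has a solution. This gives the first theorem.

**Theorem 2.1.** *MAX_NB is NP-hard, even when $\mathfrak A(R,S)$ is nonempty and every row sum is 1 or 2.*

**Remark.** The standing assumption in [2] is printed as $r_i\le m$ and $s_j\le n$. To meet this as well, append $B$ copies of $(1,2,1)$ to $R$ and $2B$ twos to $S$, and fill them with the same block. Every band after the $k$th holds at most 6 ones, so the proof is unchanged.

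## 3. Variable splitting

We recall the relaxation and the graphs of [2]. Take binary matrices $x^h$ and $x^v$, where $x^h$ has row sums $R$ and $x^v$ has column sums $S$. For each pair $e$ of adjacent positions, take a binary variable $y_e$. It is bounded above by both corresponding entries of $x^h$ if $e$ is horizontal, and by both entries of $x^v$ if $e$ is vertical. For $\lambda\in\mathbb R^{m\times n}$, let $v^{VSI}(\lambda)$ be the maximum of

$$\sum_e y_e+\sum_{i,j}\lambda_{i,j}\,(x^h_{i,j}-x^v_{i,j})$$

over these variables. The value of the Lagrangian dual is

$$v^{VSD}=\inf_\lambda v^{VSI}(\lambda).$$

No variable is shared by two lines, so $v^{VSI}(\lambda)$ is the sum of the values of $m+n$ subproblems. For a line with $N$ positions and prescribed sum $b$, the subproblem is

$$\max\Big\{\sum_{i=1}^{N-1}y_i+\sum_{i=1}^N\gamma_ix_i:\ \sum_i x_i=b,\ \ y_i\le x_i,\ \ y_i\le x_{i+1},\ \ x,y\text{ binary}\Big\}.\tag{2}$$

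Here $\gamma$ is the corresponding row of $\lambda$, or the negative of the corresponding column.

The graph of this line has a source $s$, a sink $t$, and vertices $u_{k,i}$ for $1\le k\le b$ and $k\le i\le N-b+k$. For $k<b$, each $u_{k,i}$ has a companion $w_{k,i}$. (In [2] these vertices are called $v_i^{2k-1}$ and $w_i^{2k}$.) The arcs, with indices in the stated ranges, are

- $(s,u_{1,i})$ and $(u_{b,i},t)$;
- $(u_{k,i},u_{k+1,j})$ for $i<j$;
- $(u_{k,i},w_{k,i})$ and $(w_{k,i},u_{k+1,i+1})$.

The graph is acyclic, every vertex is reachable from $s$, and there are $O(bN^2)$ arcs.

Give length $\gamma_i$ to the arcs entering $u_{k,i}$, length 1 to the arcs entering $w_{k,i}$, and length 0 to the arcs entering $t$. An $st$-path chooses positions $i_1<\dots<i_b$ by visiting the vertices $u_{k,i_k}$. Whenever $i_{k+1}=i_k+1$, it also chooses whether to visit $w_{k,i_k}$, that is, whether to set $y_{i_k}=1$. These are precisely the choices in (2), and the length of the path is the objective value. Hence the value of (2) is the length of a longest $st$-path.

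## 4. The Lagrangian dual as a linear program

Let $\varphi$ be a vector indexed by the arcs of all $m+n$ graphs. Let $M$ be the incidence matrix of their disjoint union, with $+1$ at the head and $-1$ at the tail of each arc. Let $d$ be $-1$ at the sources, $+1$ at the sinks and 0 elsewhere. The compact program of [2, (13)] is

$$
\begin{aligned}
\max\ &\sum_e y_e\\
\text{subject to}\quad
&\text{(i)}\ \ M\varphi=d,\quad 0\le\varphi\le1,\\
&\text{(ii)}\ \ x_{i,j}=\text{total flow into the vertices }u_{k,j}\text{ in the graph of row }i,\\
&\text{(iii)}\ \ x_{i,j}=\text{total flow into the vertices }u_{k,i}\text{ in the graph of column }j,\\
&\text{(iv)}\ \ y_e=\text{total flow into the vertices }w_{k,l}\text{ in the graph of the line containing }e.
\end{aligned}\tag{3}
$$

The totals are over $k$, and in (iv) the pair $e$ occupies positions $l$ and $l+1$ of its line. In the notation of [2], these constraints say that $z=(x,y)$ and the row and column flows satisfy $(z,f^h)\in EP^h$ and $(z,f^v)\in EP^v$. There are $O(\tau(m^2+n^2))$ variables and constraints, and $\tau\le mn$.

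We first put (3) in matrix form. Let $c$ be the indicator vector of the arcs entering a $w$-vertex, and let $(D\varphi)_{i,j}$ be the right-hand side of (ii) minus that of (iii). The bounds $\varphi\le1$ are redundant: in a topological order of one graph from $s$ to $t$, the flow leaving each nonempty proper initial segment is 1, and every arc leaves such a segment. Eliminating $x$ and $y$, we see that (3) is

$$\max\{c^T\varphi:\ M\varphi=d,\ D\varphi=0,\ \varphi\ge0\}.\tag{4}$$

We now turn to the Lagrangian dual. The arc lengths of Section 3 are the entries of $\ell=c+D^T\lambda$. In each graph, the length of a longest $st$-path equals

$$\min\{\pi(t)-\pi(s):\ \pi(q)-\pi(p)\ge\ell(p,q)\text{ for every arc }(p,q)\}.$$

Indeed, adding the constraints along any $st$-path shows that $\pi(t)-\pi(s)$ is at least its length. The minimum is attained by letting $\pi(q)$ be the length of a longest path from $s$ to $q$. Summing over the graphs gives

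$$v^{VSI}(\lambda)=\min_\pi\{d^T\pi:\ M^T\pi\ge c+D^T\lambda\},$$

and therefore

$$v^{VSD}=\inf_{\pi,\lambda}\{d^T\pi:\ M^T\pi-D^T\lambda\ge c\}.\tag{5}$$

Program (5) is feasible, and it is the linear programming dual of (4). The duality theorem [11, Section 7.4] states that if one of two dual programs is feasible, then either both attain the same finite optimum, or that program is unbounded and the other is infeasible. With the convention $\max\emptyset=-\infty$, this completes the proof of the main theorem.

**Theorem 4.1.** *For all $R$ and $S$ as in Section 1, the Lagrangian bound $v^{VSD}$ equals the optimal value of the compact linear program (3).*

If $\mathfrak A(R,S)$ is nonempty, the lines of any of its members give paths that form a feasible solution of (3). In that case the common value is finite and the infimum defining $v^{VSD}$ is attained.

## 5. Conclusions

We have proved both theorems of [2] without using any result of that paper or of [12]. For hardness, a row of sum 2 between two rows of sum 1 cannot be crossed by a column, and such rows separate the groups of a 3-Partition instance. For the compact formulation, the multipliers and the longest path potentials together are the dual variables of the flow program. The tools in the second argument are standard. The simplification is that the convexification theorem and the integrality of flow polytopes are both unnecessary.
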